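# Redundancy in Numberings Optimal for Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A numbering of all r.e. sets is optimal for a learning criterion if every learnable class can be learnt with it as hypothesis space. This paper asks how many indices such a numbering must spend on a single set. For explanatory, consistent and confident learning, finitely many indices per set suffice. A nondecreasing positive bound on their number can be met iff it majorizes an unbounded nondecreasing $K$-recursive function. For vacillatory learning finitely many indices also suffice, but the least possible growth is that of the busy beaver function relative to $K$. For finite and behaviourally correct learning, and for effective optimality under any of the six criteria, some set needs infinitely many indices. Furthermore, a minimal numbering can be optimal for the first four criteria and cannot be optimal for the last two. One of the lower bounds also shows that no Ke-numbering is optimal for consistent learning, which answers a question of Jain and Stephan.

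## 1 Introduction

Suppose that a learner reads the elements of a recursively enumerable (r.e.) set one at a time and keeps guessing an index for the set. In Gold's model of explanatory learning [8], it succeeds if its guesses settle on a correct index. Indices refer to a numbering, called the hypothesis space, and a class which is learnable in one numbering may fail to be learnable in another. Acceptable numberings give every set infinitely many indices. Learners make free use of this supply, for example by storing information in their conjectures [14].

At the other extreme are the Friedberg numberings [6], which list every r.e. set exactly once. Freivalds, Kinber and Wiehagen [5] showed for functions that each explanatorily learnable class can be learnt in some one-one numbering, while no single one-one numbering serves all classes. Jain and Stephan [9] obtained the corresponding results for languages. They also showed that for finite and behaviourally correct learning there are classes for which no Friedberg numbering works.

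In later work, Jain and Stephan [10] called a numbering *optimal* for a criterion if it serves all classes learnable under that criterion, and *effectively optimal* if learners can be converted to it by an algorithm. Related hypothesis spaces had been studied by Case, Jain and Suraj [4]. Many non-acceptable optimal numberings are constructed in [10]. Some of them give a special family of sets unique indices, but all of them give other sets infinitely many.

The question of the present work is how much of this redundancy is forced by optimality. Let $\rho_A(n)$ be the largest number of indices which one of the r.e. sets $W_0,\dots,W_n$ has in the numbering $A$. The six criteria considered fall into three groups.

For explanatory, consistent and confident learning, $\rho_A$ must be unbounded but can grow very slowly. Theorem 9 determines exactly which nondecreasing bounds can be met. For example, there is one numbering in which every explanatorily learnable class can be learnt and in which $W_n$ has at most $1+\log\log(n+4)$ indices.

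For vacillatory learning, $\rho_A$ can be finite everywhere but must be enormous. By Theorem 10, its least possible growth is, up to a recursive change of the argument, that of the busy beaver function relative to the halting problem $K$. Case's vacillation hierarchy [3] already excludes a constant bound. Theorem 10 excludes every bound which does not compute $K'$.

For finite and behaviourally correct learning, some set must have infinitely many indices (Proposition 12). Theorem 13 shows the same for effective optimality under each of the six criteria.

Section 6 treats a second notion of economy. A numbering of all r.e. sets is *minimal* if it can be recursively translated into every numbering of all r.e. sets which can be recursively translated into it. Friedberg numberings are minimal, whereas acceptable numberings are at the top of this ordering. Theorem 14 shows that every numbering of all r.e. sets is equivalent in the limit to a minimal one. Consequently, a single minimal numbering with finitely many indices per set is optimal for explanatory, consistent, confident and vacillatory learning. By Theorem 16, no minimal numbering is optimal for finite or behaviourally correct learning.

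## 2 Preliminaries

Recursion theoretic notation follows [16]. Let $W_0,W_1,\dots$ and $\varphi_0,\varphi_1,\dots$ be the standard numberings of the r.e. sets and the partial recursive functions. Let $K$ be the halting problem and $K'$ its jump. Angle brackets denote recursive bijective codings of tuples. Finite sets are given by canonical indices.

A *numbering* $A$ is a uniformly r.e. sequence $A_0,A_1,\dots$, and $A_{a,s}$ is the finite part of $A_a$ enumerated by stage $s$. The numbering is *universal* if it lists all r.e. sets. For finite $D$, the relation $A_a=D$ is decidable with oracle $K$. This fact is used throughout.

Write $B\le A$ if there is a recursive $f$ with $B_e=A_{f(e)}$ for all $e$, and $B\le_K A$ if there is a $K$-recursive such $f$. A universal numbering $A$ is *$K$-acceptable* if $W\le_K A$. It is a *Ke-numbering* if the relation $A_a=A_b$ is $K$-recursive.

A *text* for $L$ is an infinite sequence over $\mathbb N\cup\{\#\}$ whose *content*, the set of numbers occurring in it, is $L$. A *learner* is a recursive map from finite sequences to conjectures.

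**Definition 1 (see [3, 8, 10, 15]).** A learner $M$ learns a class $S$ using $A$ under one of the following criteria if the stated condition holds on every text for every $L\in S$.

- *Finite learning:* apart from a symbol "?", $M$ outputs exactly one conjecture, and this is an $A$-index of $L$.
- *Explanatory learning:* the conjectures converge to an $A$-index of $L$.
- *Vacillatory learning:* the conjectures converge to an upper bound on some $A$-index of $L$.
- *Behaviourally correct learning:* almost all conjectures are $A$-indices of $L$.

An explanatory learner is *consistent* if it is total and $\mathrm{content}(\sigma)\subseteq A_{M(\sigma)}$ for all $\sigma$. It is *confident* if it converges on all texts.

This form of vacillatory learning is the one used in [10]. By [11, Proposition 16], it is equivalent to eventually alternating among finitely many correct indices. When no numbering is named, $W$ is meant.

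**Definition 2 (Jain and Stephan [10]).** A universal numbering $A$ is *optimal* for a criterion if every class learnable under it using $W$ is learnable under it using $A$. It is *effectively optimal* if a recursive function turns each program of a learner using $W$ into a program of a learner using $A$ which learns at least the same classes.

The following results will be quoted.

**Theorem 3 (Jain and Stephan [10, Theorems 6, 22, 28 and Propositions 19, 26]).**

(a) *A numbering optimal for explanatory learning is optimal for consistent and for confident learning.*

(b) *Effective optimality for explanatory learning, effective optimality for confident learning and $K$-acceptability are equivalent. They imply effective optimality for consistent learning.*

(c) *$A$ is effectively optimal for vacillatory learning iff there is a $K$-recursive $g$ such that every $W_e$ has an $A$-index at most $g(e)$.*

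**Definition 4.** Let $A$ be universal, and let $m_A(L)\in\mathbb N\cup\{\infty\}$ be the number of $A$-indices of $L$. The *redundancy* of $A$ is
$$\rho_A(n)=\max\{m_A(W_e):e\le n\}.$$
The numbering $A$ is *finite-to-one* if $\rho_A$ takes only finite values. It is *minimal* if $A\le B$ for every universal $B\le A$.

Replacing $W$ by another acceptable numbering affects bounds on $\rho_A$ only by a recursive change of the argument.

Fix a uniformly recursive list $M_0,M_1,\dots$ of total learners which contains a delayed version of every learner. Delaying preserves explanatory, vacillatory and behaviourally correct learning in every numbering. The next remark collects standard tools.

**Remark 5.** (a) If $B\le A$, then optimality for any of the six criteria passes from $B$ to $A$. If $B\le_K A$ via $f$, the same holds for explanatory and vacillatory learning. One replaces a conjecture $e$ by the current approximation to $f(e)$ or to $\max_{d\le e}f(d)$, respectively.

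(b) A sequence $\sigma$ is *stabilizing* for $M_i$ on $L$ if $\mathrm{content}(\sigma)\subseteq L$ and $M_i(\sigma\tau)=M_i(\sigma)$ for all $\tau$ over $L\cup\{\#\}$. One exists whenever $M_i$ converges on all texts for $L$ [2]. Order the finite sequences by their codes. Let $s_i(e)$ be the least stabilizing sequence for $M_i$ on $W_e$, if there is one, and put
$$b_i(e)=M_i(s_i(e)).$$
The relation $s_i(e)=\sigma$ is $K$-recursive in $i,e,\sigma$. Both $s_i(e)$ and $b_i(e)$ depend only on $i$ and the set $W_e$. If $M_i$ explanatorily learns $W_e$, then $b_i(e)$ is an index of $W_e$. If it vacillatorily learns $W_e$, then $b_i(e)$ bounds such an index.

(c) The least stabilizing sequence, when it exists, can be found in the limit from any text for the set [7]. Hence, for each $i$ and each total $K$-recursive $F$, there is a learner which converges to $F(s_i(e))$ on all texts for $W_e$ whenever $s_i(e)$ is defined.

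## 3 Explanatory, Consistent and Confident Learning

The upper bounds rest on the following proposition, which uses Friedberg's method of followers [6].

**Proposition 6.** *Let $P$ be a $K$-r.e. set of pairs. There are a universal numbering $A$ and a partial $K$-recursive $f$ such that $A_{f(i,e)}=W_e$ for all $(i,e)\in P$ and, for every r.e. set $L$,*
$$m_A(L)\le 2+|\{(i,e)\in P:W_e=L\}|.$$

**Proof.** The set of least $W$-indices is $K$-r.e. Form $Q$ by adding to $P$ a pair $(*,e)$ for each least index $e$, where $*$ is a new symbol. Take a recursive approximation such that $q\in Q$ iff $q\in Q_s$ for almost all $s$. At stage $s$ do the following, always taking new indices in increasing order.

1. Give a new index as follower to each $q\in Q_s$ which has code at most $s$ and has no follower. Let each follower of a pair $(i,e)$ enumerate $W_{e,s}$.
2. If $q\notin Q_s$ has a follower $a$, release it. Enumerate into $A_a$ a number larger than all numbers used so far, and reserve $a$ permanently for the resulting finite set.
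3. If the $s$-th finite set has no reserved index, reserve a new index for it and enumerate the set there.

Every finite set gets exactly one reserved index, and every $q\in Q$ gets exactly one permanent follower. There are no other indices. Thus $A$ is universal and satisfies the bound. For $q\in P$, the oracle $K$ finds a stage after which $q$ has a follower and never leaves the approximation. This follower is $f(q)$. □

For the lower bounds it is important to obtain *finite* sets with many indices, since such sets can be found with oracle $K$. The first argument extends the use of two competing classes in [10, Remark 34].

**Proposition 7.** *If $A$ is optimal for confident learning, then for every $k$ some finite set has at least $k$ indices in $A$.*

**Proof.** Let $k\ge2$. For each $t=\langle t_1,\dots,t_k\rangle$, build sequences $\sigma_1,\dots,\sigma_k$, each starting with $\langle t,0,0\rangle$. At step $s\ge1$ there are two alternatives.

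- If $M_{t_1}(\sigma_1),\dots,M_{t_k}(\sigma_k)$ are pairwise distinct, append to each sequence all numbers occurring in any of them.
- Otherwise append $\langle t,s,j\rangle$ to $\sigma_j$, for each $j$.

Let $X_{t,j}$ be the content of the $j$-th text so obtained. The class $S_j=\{X_{t,j}:t\in\mathbb N\}$ is confidently learnable, since the first datum reveals $t$.

Choose $t_j$ such that $M_{t_j}$ explanatorily learns $S_j$ using $A$, and consider the resulting $t$. On the $j$-th text, $M_{t_j}$ converges to an index $a_j$ of $X_{t,j}$. If two of the $a_j$ were equal, the second alternative would apply at almost all steps. The sets $X_{t,j}$ would then be pairwise different, a contradiction. So the $a_j$ are distinct and the first alternative applies at almost all steps. Hence all $X_{t,j}$ are the same finite set. □

Consistent learning needs a different argument, because the classes used have to be decidable. They are built one after the other, and the success of the learners for the earlier classes is what makes the later ones decidable. The last sentence of the theorem answers Open Problem 36 of [10].

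**Theorem 8.** *Let $A$ be optimal for consistent learning. Then for every $k$ some finite set has at least $k$ indices in $A$. Furthermore, $A$ is not a Ke-numbering.*

**Proof.** Fix $k\ge2$. For each $t=\langle t_1,\dots,t_k\rangle$, *process $t$* builds a sequence $\sigma$ and a set $Q$ of refuted indices. It conducts trials, at most one at a time. Initially $Q$ is empty and $\sigma$ consists of $\langle t,0,k\rangle$, which is called a *marker of level $k$*.

Step $s\ge1$.

1. Suppose that no trial is open.
   - If there are $i<j\le k$ with $M_{t_i}(\sigma)=M_{t_j}(\sigma)=a\notin Q$, take the least such pair. Open a trial with *level* $i$, *index* $a$ and *candidate* $x=\langle t,s,0\rangle$.
   - Otherwise append $\#$ to $\sigma$.
2. Suppose instead that a trial with level $i$, index $a$ and candidate $x$ is open.
   - If $M_{t_i}(\sigma x\#^s)\ne a$, close the trial by *accepting*: replace $\sigma$ by $\sigma x\#^s$.
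   - Otherwise, if $x\in A_{a,s}$, close the trial by *rejecting*: put $a$ into $Q$ and append $\langle t,s,i\rangle$ to $\sigma$ as a *marker of level $i$*.
   - Otherwise leave the trial open.

End Step $s$.

Each step terminates, so the set of markers is recursive. Let $y$ be a marker of level at least $j$. Its *$j$-period* begins when $y$ is appended and ends just before the next marker of level at least $j$ is appended, if that ever happens. Let $X_{j,y}$ consist of

- all numbers which are in $\sigma$ at some time during this period, and
- the candidates of all trials of level at least $j$ opened during this period.

Then $y$ is the latest marker of level at least $j$ in $X_{j,y}$. Note that rejecting a trial of level at least $j$ ends the period.

Numbers $u_1,\dots,u_k$ are now chosen inductively so that the following holds.

$(*_j)$ In every process whose tuple begins with $u_1,\dots,u_j$, all trials of level at most $j$ are eventually closed.

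Condition $(*_0)$ is vacuous. Assume $(*_{j-1})$. Let $S_j$ be the class of all $X_{j,y}$, where $y$ is a marker of level at least $j$ of a process whose tuple begins with $u_1,\dots,u_{j-1}$.

These sets are uniformly recursive. If $y$ belongs to process $t$, only numbers $z=\langle t,s,i\rangle$ can be in $X_{j,y}$. Run the process until step $s$ is complete and $y$ has been appended. This settles whether $z\in X_{j,y}$, unless $z$ is the candidate of an open trial of level below $j$. In that case wait for the trial to close, as it does by $(*_{j-1})$.

It follows that $S_j$ is consistently learnable. Among the data, the learner selects a marker $y$ of the above kind with the largest step number. It conjectures $X_{j,y}$, by an index computed from $y$, if this set contains all the data. If not, or if there is no such marker, it conjectures $\mathbb N$. By optimality, choose $u_j$ such that $M_{u_j}$ explanatorily learns $S_j$ using $A$.

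To verify $(*_j)$, suppose that a trial of level $j$, with index $a$ and candidate $x$, stays open in a process whose tuple begins with $u_1,\dots,u_j$. Let $y$ be the last marker of level at least $j$. All earlier trials of level at least $j$ opened in its $j$-period were accepted. Hence $X_{j,y}=\mathrm{content}(\sigma)\cup\{x\}$. On the text $\sigma x\#^\infty$ for this set, $M_{u_j}$ converges to $a$. So $x\in A_a$ and the trial is rejected after all, a contradiction.

Now consider process $t=\langle u_1,\dots,u_k\rangle$. All its trials close, so $\sigma$ grows to a text $T$ for some set $L$. Whenever there is a last marker $y$ of level at least $j$, one has $L=X_{j,y}\in S_j$, and $M_{u_j}$ converges on $T$ to an index of $L$.

There are only finitely many markers. Otherwise let $i$ be the largest level occurring infinitely often. Each rejection at level $i$ puts into $Q$ a new index which some $M_{u_j}$ with $j>i$ has output on $T$. All these learners converge on $T$, so this cannot happen infinitely often.

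Thus every $M_{u_j}$ converges on $T$ to an index $a_j$ of $L$. Every acceptance causes a mind change of one of these learners on $T$. So there are only finitely many trials, and $L$ is finite. Every index in $Q$ enumerates a rejected candidate, which is not in $L$. Hence no $a_j$ is in $Q$. Since eventually no trial is opened, $a_1,\dots,a_k$ are pairwise distinct.

In a Ke-numbering, the least index of $A_a$ can be computed from $a$ in the limit. Each $M_{u_j}$ could then have been chosen to converge to least indices. This would give $a_1=a_2$, a contradiction. □

The possible bounds on the redundancy can now be characterized. In the construction, each learner is allowed one index per set, but the $i$-th learner gets none for a long initial list of sets. As in [10], finitely many exceptions can be handled by a table.

**Theorem 9.** *For every nondecreasing $h:\mathbb N\to\{1,2,\dots\}$, the following are equivalent.*

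(a) *Some numbering $A$ with $\rho_A\le h$ is optimal for explanatory learning.*

(b) *Some numbering $A$ with $\rho_A\le h$ is optimal for consistent learning.*

(c) *Some numbering $A$ with $\rho_A\le h$ is optimal for confident learning.*

(d) *There is an unbounded nondecreasing $K$-recursive function $u\le h$.*

**Proof.** Condition (d) holds iff there is a $K$-recursive $g$ with $h(g(k))\ge k$ for all $k$. Given $u$, let $g(k)$ be the least $n$ with $u(n)\ge k$. Given $g$, which may be taken strictly increasing, let $u(n)=\max(\{0\}\cup\{k:g(k)\le n\})$.

By Theorem 3(a), condition (a) implies (b) and (c). Assume (b) or (c). With oracle $K$, search for a finite set together with $k$ distinct $A$-indices of it. The search succeeds by Theorem 8 or Proposition 7. Let $g(k)$ be a $W$-index of the set found. Then $h(g(k))\ge\rho_A(g(k))\ge k$, which gives (d).

Now assume (d), with $g$ strictly increasing. Obtain $A$ and $f$ by applying Proposition 6 to the $K$-r.e. set
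$$P=\{(i,e): b_i(e)\text{ is defined},\ b_i(e)=e,\text{ and }W_e\ne W_j\text{ for all }j\le g(i+3)\}.$$

Let $M_i$ explanatorily learn $S$. Let $Z$ be the finite set of defined values $s_i(j)$ with $j\le g(i+3)$. Put
$$F(\sigma)=\begin{cases}
\text{the least }A\text{-index of }W_{M_i(\sigma)},&\text{if }\sigma\in Z;\\
f(i,M_i(\sigma)),&\text{if }\sigma\notin Z\text{ and }s_i(M_i(\sigma))=\sigma;\\
0,&\text{otherwise.}
\end{cases}$$
The first case is a finite table. In the second case $(i,M_i(\sigma))\in P$. So $F$ is total and $K$-recursive. If $\sigma$ is the least stabilizing sequence for $M_i$ on $L\in S$, then $W_{M_i(\sigma)}=L$ and therefore $A_{F(\sigma)}=L$. By Remark 5(c), $S$ is explanatorily learnable using $A$. Thus $A$ is optimal.

It remains to count the indices of $W_n$. For each $i$, at most one pair $(i,e)\in P$ has $W_e=W_n$, since $e$ must equal $b_i(n)$. Such a pair requires $g(i+3)<n$, so the number $k$ of these pairs is finite. If $k\ge1$, one of them has $i\ge k-1$, and hence $h(n)\ge h(g(k+2))\ge k+2$. In all cases $m_A(W_n)\le\max\{2,h(n)\}$.

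Only finitely many $n$ have $h(n)=1$. Delete the finitely many surplus indices of the corresponding sets and renumber. The old numbering translates recursively into the new one, which is therefore optimal. Since $h$ is nondecreasing, the new redundancy is at most $h$. □

## 4 Vacillatory Learning

A vacillatory learner only has to bound an index, so it might seem to ask less of a numbering. However, the numbering must then provide for all the candidates below the bound, and these may turn out to be the same set. Let
$$\beta(n)=\max(\{0\}\cup\{\varphi^K_i(j):i,j\le n\text{ and }\varphi^K_i(j)\text{ is defined}\})$$
be the busy beaver function relative to $K$.

**Theorem 10.**

(a) *If $A$ is optimal for vacillatory learning, then there is a recursive $r$ with $\rho_A(r(n))\ge\beta(n)$ for all $n$.*

(b) *There are a numbering $A$, optimal for both vacillatory and explanatory learning, and a recursive $r$ with $\rho_A(n)\le\beta(r(n))$ for all $n$.*

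**Proof.** (a): Let $\psi(\langle i,j\rangle)=\varphi_i^K(j)$. Take a total recursive approximation $\psi_s(n)$ which converges to $\psi(n)$ whenever the latter is defined.

For each $c=\langle t,n\rangle$, sets $X_{c,0},X_{c,1},\dots$ are built as increasing unions of nonempty finite sets $X_{c,j,s}$. Listing $X_{c,j,0},X_{c,j,1},\dots$ one after the other gives a text for $X_{c,j}$. Let $d_j(s)$ be the output of $M_t$ after the first $s+1$ of these lists.

The construction keeps a finite set $Y$, initially $\{\langle c,0,0\rangle\}$, and proceeds in rounds, starting at stage $0$. A round starting at stage $v$ has parameter $k=\psi_v(n)$. At the stages $s$ of this round, let
$$X_{c,j,s}=\begin{cases}Y\cup\{\langle c,v+1,j\rangle\},&\text{if }j\le k;\\ Y,&\text{if }j>k.\end{cases}$$
The round ends at the first stage $s\ge v$ at which one of the following holds:

1. $\psi_s(n)\ne k$;
2. there are $a_0,\dots,a_k$ with $a_j\le d_j(s)$ and $A_{a_j,s}=X_{c,j,s}$ for all $j\le k$.

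Then the numbers $\langle c,v+1,j\rangle$ with $j\le k$ are added to $Y$, and the next round starts at stage $s+1$. The indices in condition 2 are pairwise distinct, since they have enumerated different sets at stage $s$.

Let
$$S=\{X_{\langle t,n\rangle,j}:t,n\in\mathbb N,\ \psi(n)\text{ is defined and }j\le\psi(n)\}.$$
This class is vacillatorily learnable. The learner reads $c=\langle t,n\rangle$ from the first datum. On an input of length $s$, it outputs the maximum of the $W$-indices which the construction provides for the sets $X_{c,j}$ with $j\le\psi_s(n)$.

Fix $t$ such that $M_t$ vacillatorily learns $S$ using $A$. Let $\psi(n)$ be defined and let $c=\langle t,n\rangle$. Every round ends. Indeed, an endless round would have $k=\psi(n)$, and $X_{c,0},\dots,X_{c,k}$ would be finite members of $S$. Each $d_j(s)$ with $j\le k$ would converge to a bound on an $A$-index of $X_{c,j}$, so condition 2 would eventually hold.

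Hence all $X_{c,j}$ equal the union $Y_\infty$ of the successive values of $Y$. Almost all rounds have $k=\psi(n)$ and end by condition 2. Since $d_j(s)$ converges for each $j\le\psi(n)$, one tuple $(a_0,\dots,a_{\psi(n)})$ witnesses condition 2 in infinitely many rounds. Each of its entries enumerates $Y_\infty$. Therefore
$$m_A(X_{\langle t,n\rangle,0})>\psi(n).$$
Let $r(n)$ be the maximum of the $W$-indices provided for the sets $X_{\langle t,\langle i,j\rangle\rangle,0}$ with $i,j\le n$. This $r$ is recursive and as required.

(b): Obtain $A$ and $f$ by applying Proposition 6 to
$$P=\{(i,e):b_i(e)\text{ is defined},\ e\le b_i(e),\text{ and }W_e\ne W_j\text{ for all }j<i\}.$$
Given $i$, let $Z$ be the finite set of defined values $s_i(j)$ with $j<i$. With this $Z$, the function $F$ from the proof of Theorem 9 shows that $A$ is optimal for explanatory learning.

Suppose that $M_i$ vacillatorily learns $S$. For $\sigma\in Z$, let $G(\sigma)$ be a bound on the least $A$-indices of $W_0,\dots,W_{M_i(\sigma)}$. For $\sigma\notin Z$, let
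$$G(\sigma)=\max(\{0\}\cup\{f(i,e):e\le M_i(\sigma)\text{ and }s_i(e)=\sigma\}).$$
All pairs $(i,e)$ occurring here are in $P$, so $G$ is total and $K$-recursive. Let $e$ be the least index of a set in $S$ and let $\sigma=s_i(e)$. Then $e\le M_i(\sigma)$, so $G(\sigma)$ bounds an $A$-index of $W_e$. By Remark 5(c), $S$ is vacillatorily learnable using $A$.

Finally, a pair $(i,d)\in P$ with $W_d=W_e$ satisfies $i\le e$ and $d\le b_i(e)$. Hence either $\rho_A(n)\le2$, or there are $i,e\le n$ such that $b_i(e)$ is defined and
$$\rho_A(n)\le2+(n+1)(b_i(e)+1).$$
The right-hand side is $\varphi^K_z(\langle n,i,e\rangle)$ for a fixed $z$. Choose a recursive $r$ such that $r(n)$ exceeds $z$, all codes $\langle n,i,e\rangle$ with $i,e\le n$, and a fixed number at which $\beta$ is at least $2$. □

**Corollary 11.** *If $A$ is optimal for vacillatory learning, then every function $h:\mathbb N\to\mathbb N$ with $\rho_A\le h$ computes $K'$.*

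**Proof.** By Theorem 10(a), $h$ computes an upper bound on $\beta$. The running times of $\varphi_x(x)$ and of $\varphi_x^K(x)$ are partial $K$-recursive functions of $x$, so $h$ computes bounds for both. The first bound decides $K$, and then the second decides $K'$. □

Jain and Stephan [10, Theorem 13] constructed a numbering which is optimal for explanatory but not for vacillatory learning. Corollary 11 shows that every numbering given by Theorem 9(a) for a recursive $h$ is another example.

## 5 Infinite Redundancy

The following easy proposition strengthens the negative results of [9] on finite and behaviourally correct learning in Friedberg numberings.

**Proposition 12.** *No finite-to-one numbering is optimal for finite or for behaviourally correct learning.*

**Proof.** Let $L_x=K$ if $x\in K$, and $L_x=\{x\}$ otherwise. These sets are uniformly r.e., and they are finitely learnt by conjecturing $L_x$ on the first datum $x$. Running a finite learner using $A$ on uniformly recursive texts for them gives a recursive $v$ with $A_{v(x)}=L_x$. Now $x\in K$ iff $v(x)$ is an $A$-index of $K$. So $K$ has infinitely many $A$-indices.

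In a finite-to-one numbering, a behaviourally correct learner outputs only finitely many different conjectures on each text for a set it learns. Taking the largest conjecture so far gives a vacillatory learner. But some behaviourally correctly learnable classes are not vacillatorily learnable [3]. □

The learners in Theorems 9 and 10 use finite tables which are not obtained effectively. The next theorem shows that this non-uniformity cannot be removed. A related obstruction is due to Kummer [12]: a Gödel numbering has no $K$-recursive translation into the direct sum of an r.e. family of Friedberg numberings.

**Theorem 13.** *No finite-to-one numbering is effectively optimal for any of the six criteria.*

**Proof.** By Theorem 3 and Proposition 12, it suffices to consider vacillatory and consistent learning.

*Vacillatory learning.* Let $g$ be as in Theorem 3(c), with recursive approximation $g_s$. Run the construction of Theorem 10(a) for $c=0$ with three changes.

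- The parameters of the rounds follow a recursive sequence in which every $k$ occurs infinitely often.
- Condition 1 is dropped.
- The bound $d_j(s)$ is $g_s(e_j)$, where $e_j$ is a $W$-index of $X_{0,j}$, supplied uniformly in $j$ by the recursion theorem.

Every round ends, since $g(e_j)$ bounds an $A$-index of $X_{0,j}$. So all $X_{0,j}$ equal $Y_\infty$. For each $k$, one tuple $(a_0,\dots,a_k)$ witnesses condition 2 in infinitely many rounds. Thus $Y_\infty$ has infinitely many indices.

*Consistent learning.* Suppose that $\varphi_d$ is the characteristic function of a set $R$. Then $\{R\}$ is consistently learnt by conjecturing $R$ when it contains the data and $\mathbb N$ otherwise. A program for this learner is computable from $d$. Convert it to $A$ and run the result, with delay, on a text for $\{x:\varphi_d(x)=1\}$. This gives a total recursive $f$ such that $\lim_s f(d,s)$ is an $A$-index of $R$ whenever $\varphi_d$ decides $R$.

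By the recursion theorem, one can define functions $\varphi_{d_0},\varphi_{d_1},\dots$ while knowing the programs $d_j$. Initially all $j$ are *alive* and $Q=\emptyset$. At the start of each round, the functions of the living numbers agree and have a common domain $\{0,\dots,x-1\}$.

Round $v$ considers a pair $i<j$, each pair being considered infinitely often. Suppose that both are alive and $f(d_i,v)=f(d_j,v)=a\notin Q$. For $s=v+1,v+2,\dots$, extend $\varphi_{d_j}$ by one more value $1$, until $f(d_j,s)\ne a$ or $x\in A_{a,s}$. This search ends, since otherwise $\varphi_{d_j}$ would decide a set containing $x$, and $a$ would be an index of that set.

- If $f(d_j,s)\ne a$, all other living functions copy the new values.
- Otherwise $i$ *kills* $j$, the index $a$ enters $Q$, and all remaining living functions take the value $0$ at $x$.

Every round finishes by extending all living functions by one further value $1$.

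Call a number *immortal* if it is never killed; $0$ is immortal. The functions of the immortal numbers all decide the same set $R$, and $A_a\ne R$ for every $a\in Q$. An immortal $i$ kills only finitely often, since $f(d_i,v)$ converges and each killing uses a new index $a$.

There are infinitely many immortal numbers. Otherwise take a round after which they kill no more. The least mortal number alive at that time could never be killed, a contradiction.

If immortal $i<j$ had the same limit $a$, then $A_a=R$, yet a sufficiently late round for this pair would put $a$ into $Q$. So these limits are pairwise distinct and $R$ has infinitely many indices. □

## 6 Minimal Numberings

Optimality is inherited upwards along $\le$, and one may ask how far down the optimal numberings reach. Call an r.e. set $V$ a *cover* for $A$ if every r.e. set has an $A$-index in $V$. The covers are exactly the ranges of recursive translations of universal numberings into $A$. This gives the standard criterion for minimality (compare Moelius [13]):

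*A universal numbering $A$ is minimal iff for every cover $V$ there is a recursive $f:\mathbb N\to V$ with $A_{f(a)}=A_a$ for all $a$.*

For families at higher levels of the arithmetical hierarchy, Badaev and Goncharov [1] obtained minimal numberings by means of maximal sets. That method uses the oracle $K$ to enumerate the sets, which is not allowed here. The next proof instead uses finite sets with a unique index, since every cover has to contain those indices.

**Theorem 14.** *For every universal numbering $B$ there is a minimal universal numbering $A$ with $B\le_K A$ and $A\le_K B$. If $B$ is finite-to-one, then so is $A$.*

**Proof.** Call a finite set $E$ *marked* if $E=B_{p,s}$ for some $s$ and some $p<|E|$. The marked sets can be recursively enumerated. At most $r$ of them have size $r$, since each $p<r$ contributes at most one.

There are two kinds of *owners*.

- A number $p$ with $|B_p|>p$ is an owner with set $B_p$ and rank $p$.
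- A marked set $E$ is an owner with set $E$ and rank $|E|-1$.

The owners can be recursively enumerated, and there are finitely many of each rank. The set of an owner of rank $r$ has more than $r$ elements, and it is either infinite or marked.

Indices of $A$ are created in increasing order. At any time, an existing index is either the *spare* of a finite set $E$ and has enumerated exactly $E$, or belongs to an owner. Once it belongs to an owner, it stays with that owner and enumerates its set.

Stage $s$.

1. Give one index to each owner appearing at this stage. If the owner is a marked set which has a spare, use that spare. Otherwise create a new index.
2. Consider in turn each owner $o$ which has appeared and each $k$ below its rank $r$. Suppose that no index of $o$ is in $W_{k,s}$. If some $r$-element subset of the currently enumerated set of $o$ has a spare in $W_{k,s}$, give one such spare to $o$.
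3. Create a spare for each of the first $s$ finite sets which has no spare and is not yet known to be marked.

End Stage $s$.

Each transfer in steps 1 and 2 gives an owner an index which has enumerated only elements of the owner's set. An owner of rank $r$ receives at most $r+1$ indices.

Spares of an unmarked set $E$ are taken only by owners of rank $|E|$, hence only finitely often. So $E$ has a permanent spare. This is its only index in $A$, since $E$ is not the set of any owner. Every index is either such a permanent spare or eventually belongs to an owner. Every infinite r.e. set and every marked set is the set of an owner, so $A$ is universal. A set $L$ is the set of at most $m_B(L)+1$ owners, so $A$ is finite-to-one if $B$ is.

With oracle $K$ one can decide whether $p$ is an owner. If so, its first index is an $A$-index of $B_p$. If not, the oracle determines the finite set $B_p$ and finds an $A$-index for it. Thus $B\le_K A$. Similarly, the oracle determines the final owner of an $A$-index, or the set of which it is the permanent spare. This yields a $B$-index, so $A\le_K B$.

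Now let $W_k$ be a cover for $A$. It contains all permanent spares. Consider an owner $o$ of rank $r>k$. Its set has at least $r+1$ subsets of size $r$, so one of them is unmarked. The permanent spare of that subset is in $W_k$. Step 2 therefore ensures that $o$ eventually has an index in $W_k$.

Only finitely many indices belong to owners of rank at most $k$. Translate these into $W_k$ by a table. For any other index $a$, wait until $a$ appears in $W_k$, or until $a$ belongs to an owner which has an index in $W_k$. Output the index found. This is a recursive translation into $W_k$, so $A$ is minimal. □

**Corollary 15.** *For the four criteria of explanatory, consistent, confident and vacillatory learning, the following hold.*

(a) *Some minimal numbering is effectively optimal for all four.*

(b) *Some minimal finite-to-one numbering is optimal for all four.*

**Proof.** For (a), apply Theorem 14 to $W$ and use Theorem 3. For (b), apply it to the numbering of Theorem 10(b) and use Remark 5(a) and Theorem 3(a). □

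The criteria which exclude finite-to-one numberings also exclude minimal ones. This does not follow from Proposition 12, since a minimal numbering can have infinite redundancy, as the one in Corollary 15(a) does.

**Theorem 16.** *No minimal numbering is optimal for finite or for behaviourally correct learning.*

**Proof.** Let $A$ be minimal.

*Finite learning.* Enumerate into $V$ one fixed index of $\emptyset$, all $a$ with $|A_a|\ge2$, and all indices chosen as follows. At stage $s$, consider each $x\le s$ for which no index $a$ chosen so far satisfies $A_{a,s}=\{x\}$. Choose the least $a\le s$ with $A_{a,s}=\{x\}$, if there is one.

A choice for $x$ is replaced only after it has enumerated a second element. From some stage on, the least true index of $\{x\}$ is the least candidate, so a true index is eventually chosen. Thus $V$ is a cover containing exactly one index of each singleton.

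Let $X_x=\{2x,2x+1\}$ if $x\in K$, and $X_x=\{2x\}$ otherwise. The classes $\{\{2x\}:x\in\mathbb N\}$ and $\{X_x:x\in\mathbb N\}$ are both finitely learnable. If $A$ were optimal, their learners and a translation into $V$ would give recursive $u,v:\mathbb N\to V$ with $A_{u(x)}=\{2x\}$ and $A_{v(x)}=X_x$. Then $x\in K$ iff $u(x)\ne v(x)$, which is impossible.

*Behaviourally correct learning.* The r.e. set
$$V=\{a:\exists s\ge a\ \forall b<a\ [A_{b,s}\ne A_{a,s}]\}$$
contains all least indices and is therefore a cover. Given a finite $D$, the oracle $K$ finds an $n$ such that every $E\subseteq D$ has an index $b<n$ with $A_{b,n}=A_b=E$. No $a\ge n$ with $A_a=D$ is in $V$. So the set
$$I(D)=\{a\in V:A_a=D\}$$
is finite, and its canonical index is computable from $D$ with oracle $K$.

Let $f$ be a recursive translation into $V$. Put $N_t=f\circ M_t$ and $C_t=\{\langle t,x\rangle:x\in\mathbb N\}$. Consider the sequences over $C_t\cup\{\#\}$ with nonempty content. Call such a sequence $\sigma$ *bad for $t$* if
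$$N_t(\sigma\#^n)\notin I(\mathrm{content}(\sigma))\quad\text{for all }n.$$
This property is $K$-recursive. Let $L_t$ be the content of the least bad sequence if there is one, and let $L_t=C_t$ otherwise.

The learner $M_t$ does not behaviourally correctly learn $L_t$ using $A$. If $\sigma$ is the least bad sequence, it fails on the text $\sigma\#^\infty$. If there is no bad sequence, list the elements of $C_t$ and follow each by enough symbols $\#$ to make $N_t$ conjecture the finite set listed so far. On the resulting text for $C_t$, both $N_t$ and $M_t$ are wrong infinitely often.

Nevertheless, $\{L_t:t\in\mathbb N\}$ is behaviourally correctly learnable using $W$. Fix a recursive approximation to badness. Among the first $s+1$ sequences considered for $t$, let $\sigma_{t,s}$ be the least which appears bad at stage $s$, or the last if none does. Then $\sigma_{t,s}$ converges to the least bad sequence if there is one, and changes infinitely often otherwise. On an input of length $s$ whose first datum is in $C_t$, conjecture an index of the r.e. set
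$$\mathrm{content}(\sigma_{t,s})\ \cup\ \{x\in C_t:\exists s'>s\ [\sigma_{t,s'}\ne\sigma_{t,s}]\}.$$
In both cases this set equals $L_t$ for almost all $s$. Hence $A$ is not optimal. □

## 7 Open Problems

The construction of Theorem 14 keeps the redundancy finite but may increase it considerably. So it does not combine minimality with the bounds of Theorem 9.

**Open Problem 17.** *Can every bound $h$ satisfying Theorem 9(d) be met by a minimal numbering which is optimal for explanatory learning?*

The lower bound of Theorem 10 repeatedly makes sets different and then merges them. Two partial functions which disagree at some argument cannot be merged.

**Open Problem 18.** *What is the least redundancy of a numbering of the partial recursive functions which is optimal for explanatory or vacillatory learning of recursive functions?*

## 8 Conclusion

Earlier work showed that no one-one numbering serves all learnable classes, while many non-acceptable numberings do. The present work determines how far from one-one an optimal numbering must be. Explanatory, consistent and confident learning need unbounded redundancy, and any positive, unbounded, nondecreasing $K$-recursive rate is enough. Vacillatory learning needs the busy beaver rate relative to $K$, and this rate is enough. Finite and behaviourally correct learning need infinite redundancy, as does effective optimality for each of the six criteria.

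The two notions of economy lead to the same division. Among these criteria, those which admit a finite-to-one optimal numbering are exactly those which admit a minimal one, and a single numbering has both properties for all four of them.
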